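# Log Canonical Thresholds and Learning Coefficients by Boundedly Many Rational Blow-Ups

Claude

*Autonomous unpublished manuscript*

**Abstract:** The learning coefficient of a singular model is a real log canonical threshold, and it is read off from a divisor obtained by blowing up the parameter space. Aoyagi proposed rational (weighted) blow-ups to shorten this process. We prove that in dimension $d$, every divisor computing a complex log canonical threshold is reached by at most $d(d-1)$ rational blow-ups. Every divisor computing a nonnegative minimal log discrepancy is reached by at most $2d(d-1)$. This establishes, in characteristic zero, the boundedness predicted by a conjecture of Ishii, with a quadratic bound in place of her $d-1$. The first bound applies to learning coefficients whenever the real and complex thresholds agree. An arbitrary learning coefficient is recovered by two rational blow-ups after variables are added. Without added variables, $\sqrt d$ blow-ups can be necessary.

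**Keywords:** learning coefficient; log canonical threshold; minimal log discrepancy; rational blow-up; resolution of singularities

## 1. Introduction

Neural networks, mixture models and reduced rank regression are singular models. Comparing such models requires a substitute for the number of parameters.

Let $q(x)$ be the true density, and let $p(x|w)$, $w\in\mathbb R^d$, be a model with Kullback function

$$K(w)=\int q(x)\log\frac{q(x)}{p(x|w)}\,dx .$$

Under Watanabe's conditions [1], the expected Bayes generalization error for $n$ samples is $\lambda/n+o(1/n)$. The learning coefficient $\lambda$ is the real log canonical threshold of $K$. It is also the main input of the singular Bayesian information criterion [2].

By Hironaka's theorem [3], $\lambda$ is attained by a divisor on a resolution of singularities. The number of ordinary blow-ups needed to reach this divisor is unbounded even for $d=2$: the function $w_1^2+w_2^{2m}$ needs $m$. Aoyagi [4, Theorem 4] therefore used *rational blow-ups*

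$$w_i=u,\qquad w_j=u^{\alpha_j/\alpha_i}u_j\quad(j\ne i),$$

and obtained the thresholds of Vandermonde matrix-type singularities with up to four hidden units. For rational exponents, these are the weighted blow-ups of algebraic geometry. One of them suffices for $w_1^2+w_2^{2m}$. The efficiency of the method thus leads to a general question: is the required number of rational blow-ups bounded in terms of the dimension alone?

For $d=2$, one is enough, by Varchenko [5] for thresholds and by Kawakita [6] for minimal log discrepancies. For $d=3$, one is not enough [7, Example 3.2]. Ishii [7] proved that two suffice for "general" ideals on smooth threefolds. Her Conjecture 1.3 predicts that, in dimension $d$, some divisor computing the minimal log discrepancy is reached by $d-1$ weighted blow-ups. This is a weighted counterpart of the Mustață–Nakamura conjecture [8], proved on smooth threefolds in [9], whose bound depends on the exponents of the ideal. To our knowledge, no bound depending only on $d$ was known in general.

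We obtain such a bound, and it holds for every computing divisor (Theorem 4 and Corollary 1). We do not obtain the conjectured value $d-1$. We count the blow-ups along the branch leading to the divisor, as in [7].

The proof combines a Newton–Puiseux process, in the spirit of MacLane [10], with integration along a general linear projection. Berndtsson's positivity theorem [11] shows that the logarithm of the fibre integral is a difference of two plurisubharmonic functions. We bound the mass of one of them by a binomial coefficient. The construction is a local analogue of the discriminant in Kawamata's subadjunction [12], and the binomial bound is analogous to Helmke's bound for multiplicities of log canonical centres [13].

Section 2 fixes the definitions. Section 3 develops the two methods used in the proof. Section 4 states the results, and Section 5 lists what remains open. The proofs of the results are completed in the appendices.

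## 2. Log Canonical Threshold

Let $\mathbb K$ be a subfield of $\mathbb C$, let $d\ge2$, and put $\mathfrak m=(w_1,\dots,w_d)$ and $R_0=\mathbb K[w]_{\mathfrak m}$.

A *divisor* is a prime divisor $E$ on a normal variety mapping birationally to $\mathbb A^d_{\mathbb K}$. Its *centre* is the closure of its image. We identify $E$ with $v=\operatorname{ord}_E$ and put

$$A(v)=1+\operatorname{ord}_E(\text{Jacobian}).$$

The multiples $cv$, $c>0$, are the *divisorial valuations*, and $A(cv)=cA(v)$. We use the standard fact that a nontrivial restriction of a divisorial valuation to a subfield containing $\mathbb K$ is divisorial.

**Definition 1.** An $\mathbb R$-ideal is a formal product $\mathfrak a=\prod_j\mathfrak a_j^{c_j}$ of finitely many nonzero ideals of $\mathbb K[[w]]$, with real $c_j>0$. For $E$ centred at the origin, put

$$a(E,\mathfrak a)=A(v)-\sum_jc_j\,v(\mathfrak a_j).$$

The infimum of these numbers is the minimal log discrepancy $\operatorname{mld}(\mathfrak a)$. It is either $-\infty$ or lies in $[0,d]$. In the second case $\mathfrak a$ is *log canonical*. A divisor computes $\operatorname{mld}(\mathfrak a)$ if it attains the infimum or, in the first case, if $a(E,\mathfrak a)<0$.

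For a nonzero ideal $\mathcal J=(f_1,\dots,f_m)$ of polynomial or analytic germs vanishing at the origin, the log canonical threshold is

$$\operatorname{lct}(\mathcal J)=\min_E A(v)/v(\mathcal J),$$

where the centre of $E$ contains the origin. For a real analytic germ $K\ge0$, the real threshold $\lambda(K)$ is the minimum of $A(v)/v(K)$ over *real* divisors, namely those that have a real point above the origin on a resolution. In particular, $2\lambda(\sum f_i^2)\ge\operatorname{lct}(\mathcal J)$.

**Definition 2.** Let $R$ be the local ring of a birational model at the centre of $v$, and assume that $R$ is regular. Choose regular parameters $y_1,\dots,y_m$ and integer weights $\alpha_i\ge0$ with greatest common divisor one, at least two of which are positive. Let $I_l$ be generated by the monomials of weight at least $l$. The *rational blow-up* is $\operatorname{Proj}\bigoplus_l I_l$.

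If its local ring $R'$ at the centre of $v$ is regular, we call $R\to R'$ a *step*. The *depth* of $E$ is the least number of steps from $R_0$ to the valuation ring of $v$.

All our upper bounds use only positive weights, as in [7]. With positive weights, we may take the parameters in the completion $\widehat R$, since sufficiently high truncations define the same ideals $I_l$.

**Remark 1.** If the centre of $E$ has codimension $m<d$, we start from the local ring at its generic point. Its completion is $\kappa[[w_1,\dots,w_m]]$, and $\kappa$ embeds in $\mathbb C$. Log discrepancies and steps with positive weights depend only on this completion. This reduces the situation to a divisor centred at the origin of $\mathbb A^m_\kappa$. If $m=1$, the depth is zero.

## 3. Main Theorems

This section gives two methods. Theorem 1 reaches any divisor by a sequence of rational blow-ups. Theorem 3 will control the length of that sequence.

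Linear forms $x_1,x_2,\dots$ are called *general* if each lies in a prescribed dense Zariski open set, which may depend on the preceding forms. A bar denotes a residue with respect to $v$. Initial forms are taken in the graded ring of $v$. A blow-up is *matched* if its weights are proportional to the values $v(y_i)$.

**Lemma 1.** *Consider a matched blow-up of $R$, with residue field $\kappa$. Let $u'$ be a Laurent monomial in $y$ of weight one, and let $z_1,\dots,z_{m-1}$ be a basis of the Laurent monomials of weight zero. Then $R'/u'R'$ is the localization of $\kappa[z^{\pm1}]$ at the kernel of $z\mapsto\bar z$.*

*In particular, $R'$ is regular with residue field $\kappa(\bar z)$. It is the valuation ring of $v$ if the $\bar z_i$ are algebraically independent over $\kappa$.*

**Proof.** We have $v(u')>0$ and $v(z_i)=0$. Hence the centre lies in the open chart $\operatorname{Spec}R[u',z^{\pm1}]$. There the exceptional divisor $u'=0$ is the torus $\operatorname{Spec}\kappa[z^{\pm1}]$. □

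Let $A_R(v)$ be defined as $A(v)$, with $R$ in place of $R_0$. This positive integer decreases at every step. Moreover, $v(y)\le A_R(v)$ for every regular parameter $y$, because a smooth hypersurface is log canonical.

For an element $c$ of a field $F$ valued by $v$, and for $s>0$, define a valuation on $F[t]$ by

$$\xi_{c,s}\Big(\sum_l e_l(t-c)^l\Big)=\min_l\{v(e_l)+ls\}.$$

**Theorem 1** (Rational blow-up process along a divisor). *Let $v=\operatorname{ord}_E$ be centred at the origin. There are general linear coordinates $x_1,\dots,x_d$ and a sequence of matched steps from $R_0$ to the valuation ring of $v$. The sequence is divided into blocks with distinct levels $k\in\{1,\dots,d-1\}$.*

*A block of level $k$ with $b+1$ steps has the following data. There are fields $F_0\subset\dots\subset F_b$ in the $v$-adic completion of $\mathbb K(w)$, finite over the closure of $\mathbb K(x_1,\dots,x_k)$. There are elements $c_i\in F_i$ and integers $0<s_0<\dots<s_b$ such that, for $t=x_{k+1}$:*

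1. *$v(t-c_i)=s_i=\max_{c\in F_i}v(t-c)$ for $0\le i\le b$;*
2. *$v=\xi_{c_b,s_b}$ on $F_b[t]$.*

**Proof.** A *chart of level $k$* for $R$ is a presentation

$$\widehat R=V[[y_1,\dots,y_n]],\qquad V=\kappa[[u]],\qquad n=d-k,$$

with $\mathbb K\subset\kappa$, such that

$$x_1,\dots,x_k\in V,\qquad x_{k+i}=e_i+\tau y_i\quad(e_i,\tau\in V,\ \tau\ne0).\tag{1}$$

A chart persists, with a $\mathbb K$-linear change of the $y_i$, if we choose another completion of $x_1,\dots,x_k$ to a basis. The ring $R_0$ has a chart of level one with $V=\mathbb K[[x_1]]$.

Given a chart, translate the $y_i$ by elements of $uV$ so as to maximize $\sigma=\min_i v(y_i)$. The maximum exists because $\sigma\le A_R(v)$. After a general linear change, all $v(y_i)$ equal $\sigma$. Blow up $(u,y_1,\dots,y_n)$ with the matched weights $(\alpha,\beta,\dots,\beta)$. This blow-up does not depend on the linear change.

Choose integers $\mu,\nu$ with $\mu\alpha+\nu\beta=1$. Apply Lemma 1 with

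$$u'=u^\mu y_1^\nu,\qquad z_1=y_1^\alpha/u^\beta,\qquad z_i=y_i/y_1\quad(i\ge2).$$

Then $u=u'^\alpha z_1^{-\nu}$ and $y_1=u'^\beta z_1^\mu$. Let $j$ be the transcendence degree of $\kappa'=\kappa(\bar z)$ over $\kappa$.

*Case $j=0$.* Realize $\kappa'$ as the coefficient field containing $\kappa$. Then $u'$ and the $z_i-\bar z_i$ are regular parameters of $\widehat{R'}$. Put

$$u''=u'(z_1/\bar z_1)^{-\nu/\alpha},\qquad Y_i=y_i/u''^\beta .$$

We have $u=\bar z_1^{-\nu}u''^\alpha$, $Y_1=\bar z_1^\mu(z_1/\bar z_1)^{1/\alpha}$ and $Y_i=Y_1z_i$ for $i\ge2$. Therefore

$$V'=\kappa'[[u'']]\supset V,\qquad y_i'=Y_i-\bar Y_i,\qquad \tau'=\tau u''^\beta$$

give another chart of level $k$, and

$$v(\tau')=v(\tau)+\sigma.\tag{2}$$

*Case $j\ge1$.* For general $x_{k+1},\dots,x_{k+j}$, the initial forms of $u,y_1,\dots,y_j$ are algebraically independent over $\kappa$. So are $\bar z_1,\dots,\bar z_j$. Realize $\kappa'$ as the coefficient field containing $\kappa(z_1,\dots,z_j)$. Then $V'=\kappa'[[u']]$ contains $V$ and $y_1,\dots,y_j$. The parameters $z_i-\bar z_i$ for $i>j$, together with $\tau'=\tau y_1$, give a chart of level $k+j$.

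The process ends at level $d$, because $A_R(v)$ decreases. A block consists of $b$ steps of the first kind followed by one of the second kind.

The steps of a block do not depend on the choice of $x_{k+1},\dots,x_d$. We may therefore fix $t=x_{k+1}$ after the block has been constructed. Number its steps $i=0,\dots,b$. In the chart used for step $i$, put $F_i=\operatorname{Frac}V$ and $s_i=v(\tau)+\sigma$, and write $t=c_i+\tau y_1$ as in (1). The $s_i$ increase strictly by (2).

The linear forms $t$ with $v(t-c)>s_i$ for some $c\in F_i$ form a vector subspace. It is proper by the maximality of $\sigma$. Hence a general $t$ satisfies assertion 1. Assertion 2 holds because $\bar z_1$ is transcendental over $\kappa$ in the last step.

Finally, the residue fields of $F_i$ and of $\mathbb K(x_1,\dots,x_k)$ are both finitely generated of transcendence degree $k-1$ over $\mathbb K$. The residue degree and ramification index are therefore finite, which gives the finiteness of $F_i$. □

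The second method is analytic. We write psh for plurisubharmonic.

**Theorem 2** (Berndtsson [11, Theorem 1.1]). *Let $U$ and $\Omega$ be balls, and let $\varphi(x,y)$ be psh on $U\times\Omega$ and smooth up to the boundary. The Bergman spaces of $\Omega$, with norms*

$$\|g\|_x^2=\int_\Omega|g|^2e^{-\varphi(x,y)}dy,$$

*form a Nakano semipositive bundle over $U$.*

The dual bundle, its subbundles of finite rank, and their determinants are then Griffiths seminegative. Thus, for fixed linearly independent continuous functionals $\eta_1,\dots,\eta_N$,

$$x\longmapsto\log\det\big(\langle\eta_i,\eta_j\rangle_x\big)\quad\text{is psh.}\tag{3}$$

Let $\Psi\not\equiv-\infty$ be a psh germ at the origin, and let $\xi=\operatorname{ord}_F$ be centred there. Let $\xi(\Psi)$ be the generic Lelong number of $\Psi$ along $F$, normalized by $\xi(\log|f|^2)=\xi(f)$ and extended homogeneously in $\xi$. Let $\mathcal I(\Psi)$ be the ideal of germs $f$ with $|f|^2e^{-\Psi}$ integrable. We use three standard facts; see [14] and [15, Section 5].

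- **(P1)** (Siu, Skoda.) Near a very general point of $F=\{u=0\}$, we have $\Psi=\xi(\Psi)\log|u|^2+\psi$. Here $\psi$ is psh with Lelong number zero at that point, and every $e^{-q\psi}$, $q>0$, is integrable near it.
- **(P2)** (Demailly.) $r\xi(\Psi)-A(\xi)\le\xi(\mathcal I(r\Psi))\le r\xi(\Psi)$ for $r>0$.
- **(P3)** (Ohsawa–Takegoshi.) For a line $\ell$ through the origin, $\mathcal I(r\Psi|_\ell)\subset\mathcal I(r\Psi)|_\ell$.

For the rest of this section, $\mathfrak a$ is log canonical, and each $\mathfrak a_j=(f_{j1},f_{j2},\dots)$ is a polynomial ideal containing a power of $\mathfrak m$. Fix $1\le k\le d-1$. Let $x=(x_1,\dots,x_k,t)$ be general linear forms, completed to coordinates by $y\in\mathbb C^n$, where now $n=d-k-1$. Put

$$\varphi=\sum_jc_j\log\sum_l|f_{jl}|^2,\qquad G(x)=\int_{|y|<1}e^{-\varphi(x,y)}dy\quad(0<|x|<1).$$

If $n=0$, this means $G=e^{-\varphi}$.

**Lemma 2.** *There are psh functions $\Psi,\Psi'$ on $|x|<1$, finite for $x\ne0$, such that*

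$$\log G=\Psi'-\Psi+O(1).$$

*The Lelong number of $\Psi(0,\dots,0,t)$ at $t=0$ is at most $\binom dk$.*

**Proof.** Suppose first that $n\ge1$. Choose an integer $T\ge k+1$ such that

$$C^{-1}\le e^{-\varphi}\le C|y|^{-2T}\qquad(|x|,|y|\le1).$$

Here and below, $C$ denotes constants independent of $x$. Let $\eta_I(g)$ be the coefficient of $y^I$ in $g$. Define

$$\Psi=\log\det\big(\langle\eta_I,\eta_J\rangle_x\big)_{|I|,|J|<T},\qquad 
\Psi'=\log\det\big(\langle\eta_I,\eta_J\rangle_x\big)_{0<|I|,|J|<T}.$$

Apply (3) to the weights $\sum_jc_j\log(\varepsilon+\sum_l|f_{jl}|^2)$. As $\varepsilon\downarrow0$, the determinants decrease, and the weights converge uniformly on each fibre over $x\neq0$. Hence $\Psi$ and $\Psi'$ are psh, and they are finite for $x\ne0$.

The inverse of the first Gram matrix represents the quotient norm on jets of order less than $T$. By Cramer's rule,

$$e^{\Psi'-\Psi}=\min\{\|g\|_x^2: g=1+O(|y|^T)\}\le G(x).$$

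Conversely, let $g=1+O(|y|^T)$. Cauchy estimates give $1\le C\|g\|_x$, and $|g-1|\le C\|g\|_x|y|^T$ for $|y|\le\frac12$. Thus

$$G(x)\le C+2\int_{|y|\le1/2}\big(|g|^2+|g-1|^2\big)e^{-\varphi}dy\le C\|g\|_x^2 .$$

This proves the first assertion. Hadamard's inequality also gives

$$e^{-\Psi(x)}\le\prod_{|I|<T}\|y^I\|_x^2.\tag{4}$$

If $n=0$, both statements hold with $\Psi=\varphi$, $\Psi'=0$, and the single monomial $1$.

Put $S=\{x_1=\dots=x_k=0\}$ and $e_I=\max\{k+1-|I|,0\}$. We claim that, for every $\delta>0$,

$$|y^I|^2\,|t|^{2e_I-2+2\delta}\,e^{-\varphi}\quad\text{is locally integrable on }S.\tag{5}$$

Take a log resolution of $\mathfrak m\prod\mathfrak a_j$ that is an isomorphism away from the origin. Let $E_i$ be its exceptional divisors, and put $m_i=\operatorname{ord}_{E_i}\mathfrak m$. The divisor of $x_l$ is $H_l+\sum m_iE_i$, where $H_l$ moves in a base point free system. By Bertini's theorem, $\sum E_i+H_1+\dots+H_{k+1}$ has simple normal crossings.

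The strict transform of $S$ is $H_1\cap\dots\cap H_k$. By adjunction, its Jacobian over $S$ has order $A(E_i)-1-km_i$ along $E_i$. Since $|I|+e_I\ge k+1$, the pulled-back density in (5) has exponent at least

$$2a(E_i,\mathfrak a)+2\delta m_i-2>-2$$

along $E_i$. Along $H_{k+1}$, the exponent is at least $2\delta-2$. This proves (5).

Let $N$ be the number of factors in (4). We have

$$\sum_Ie_I=\#\{(I,l)\in\mathbb Z_{\ge0}^{n+1}:|I|+l\le k\}=\binom dk.$$

By (4), (5) and Hölder's inequality, the function

$$e^{-\Psi(0,t)/N}\,|t|^{2\binom dk/N-2+2\delta}$$

is integrable near $t=0$. If $\nu$ is the Lelong number in question, then $\Psi(0,t)\le\nu\log|t|^2+O(1)$. Hence $\nu<\binom dk+N\delta$. Let $\delta\to0$. □

**Theorem 3** (Method of projection). *Let $E$ be centred at the origin, and let $\xi_E$ be the restriction of $\operatorname{ord}_E$ to $\mathbb K(x)$. Let $\Xi\ni\xi_E$ be a finite set of divisorial valuations of $\mathbb K(x)$ centred at $x=0$, and let $\varepsilon>0$. There are nonzero $f,g\in\mathbb K[x]$ and an integer $r>0$ such that*

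$$\operatorname{ord}_tf(0,\dots,0,t)\le r\binom dk,$$

*and such that $h(\xi)=A(\xi)-\big(\xi(f)-\xi(g)\big)/r$ satisfies*

$$h(\xi)\ge-\varepsilon\quad(\xi\in\Xi),\qquad h(\xi_E)\le a(E,\mathfrak a)+\varepsilon .$$

**Proof.** We first work over $\mathbb C$, with $h_0(\xi)=A(\xi)-\xi(\Psi)+\xi(\Psi')$.

*We have $h_0\ge0$.* Let $\xi=\operatorname{ord}_F$, and let $\psi,\psi'$ be the remainders of $\Psi,\Psi'$ in (P1). Since $\mathfrak a$ is log canonical and is trivial away from the origin, $|x|^{2\delta}G$ is locally integrable for every $\delta>0$. Pull this back to a very general point of $F$. Since $\psi$ is bounded above,

$$|u|^{2h_0(\xi)+2\delta-2}e^{\psi'}$$

is integrable there for every $\delta>0$. By (P1) and Hölder's inequality, so is $|u|^{\theta(2h_0(\xi)+2\delta-2)}$ for every $0<\theta<1$. Therefore $h_0(\xi)\ge0$.

*We have $h_0(\xi_E)\le a$, where $a=a(E,\mathfrak a)$.* Write $v=\operatorname{ord}_E$ and $\xi_E=e\operatorname{ord}_F$. Near a very general point of $E$, the projection to a model containing $F$ has the form

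$$(u,z,z')\mapsto(u^e,z).$$

Up to units, $dx\,dy=u^{A(v)-1}du\,dz\,dz'$ and $dx=u^{A(\xi_E)-1}du\,dz$. Integrating over $z'$ in this chart gives

$$G\ge C^{-1}|u|^{2(a-A(\xi_E))}.$$

Lemma 2 and (P1) give

$$G\le C|u|^{2(h_0(\xi_E)-A(\xi_E))}e^{-\psi}.$$

Thus $\psi\le(h_0(\xi_E)-a)\log|u|^2+O(1)$. Since $\psi$ has Lelong number zero, $h_0(\xi_E)\le a$.

*Approximation and descent.* Each $\xi\in\Xi$ has finitely many geometric components. They are defined over $\overline{\mathbb K}$ and have the same value of $A$. Each component of $\xi_E$ is the restriction of a component of $E$. The two inequalities above therefore apply to all these components.

Take general combinations $f_0$ and $g_0$ of generators of $\mathcal I(r_0\Psi)$ and $\mathcal I(r_0\Psi')$, for a large integer $r_0$. By (P2), on each component the number

$$A(\xi)-\big(\xi(f_0)-\xi(g_0)\big)/r_0$$

is within $A(\xi)/r_0\le\varepsilon$ of $h_0(\xi)$. By Lemma 2, the monomial $t^{r_0\binom dk}$ lies in the multiplier ideal of $r_0\Psi(0,t)$. So (P3) gives $\operatorname{ord}_tf_0(0,t)\le r_0\binom dk$.

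Truncate $f_0$ and $g_0$ to polynomials without changing these finitely many orders. Prescribing the orders imposes linear equations and inequations over $\overline{\mathbb K}$ on the coefficients. We may therefore take the coefficients in a finite Galois extension $\mathbb K'$ of $\mathbb K$.

Let $f,g$ be the norms of $f_0,g_0$, and let $r=r_0[\mathbb K':\mathbb K]$. Then $h(\xi)$ is an average of the numbers displayed above, and all the assertions follow. □

## 4. Main Results

We first bound the depth of a divisor, then turn to learning coefficients, and finally give a lower bound.

### 4.1. The Number of Rational Blow-Ups

**Theorem 4.** *Let $\mathfrak a$ be a log canonical $\mathbb R$-ideal in $d$ variables over $\mathbb K$. Every divisor $E$ centred at the origin satisfies*

$$\operatorname{depth}(E)\le(d-1)\big(d+\lceil a(E,\mathfrak a)\rceil\big).$$

*The blow-ups are defined over $\mathbb K$, and their weights are positive and of the form $(\alpha,\beta,\dots,\beta)$.*

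The proof is given in Appendix A.

**Corollary 1.** *In dimension $d$, the following hold.*

1. *Every divisor computing a log canonical threshold has depth at most $d(d-1)$.*
2. *If $\operatorname{mld}(\mathfrak a)\ge0$, every divisor computing it has depth at most $2d(d-1)$.*
3. *If $\operatorname{mld}(\mathfrak a)=-\infty$, some divisor computing it has depth at most $d(d-1)$.*

**Proof.** For assertion 1, use Remark 1 and $\mathfrak a=\mathcal J^{\operatorname{lct}(\mathcal J)}$, for which $a(E,\mathfrak a)=0$. For assertion 2, use $a(E,\mathfrak a)\le d$.

For assertion 3, put $\mathfrak b=\prod(\mathfrak a_j+\mathfrak m^L)^{c_j}$. For large $L$, this is not log canonical. Let $c<1$ be the largest number for which $\mathfrak b^c$ is log canonical. Some $E$ centred at the origin has $a(E,\mathfrak b^c)=0$. It has depth at most $d(d-1)$, and $a(E,\mathfrak a)\le a(E,\mathfrak b)<0$. □

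These bounds are independent of the exponents, the degrees and the number of generators.

### 4.2. Learning Coefficients

Taking $\mathbb K=\mathbb R$ gives the following.

**Corollary 2.** *Let a Kullback function $K$ in $d$ parameters be comparable to $f_1^2+\dots+f_m^2$, and suppose that $2\lambda(K)=\operatorname{lct}(f_1,\dots,f_m)$. Then every real divisor computing $\lambda(K)$ is reached by at most $d(d-1)$ real rational blow-ups.*

The hypothesis holds, for example, for reduced rank regression [16]. When it fails, we can add variables. The idea of simplifying a valuation by re-embedding is due to Teissier; see Goldin and Teissier [17] and Tevelev [18].

**Theorem 5.** *Let $K\ge0$ be a nonzero real analytic germ in $d$ variables with $K(0)=0$. For every sufficiently large integer $L$, the function*

$$\widetilde K(w,z)=K(w)^{2L}+z_0^2+\dots+z_{d+1}^2$$

*satisfies*

$$\lambda(\widetilde K)=\frac{\lambda(K)}{2L}+\frac{d+2}2,$$

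*and $\lambda(\widetilde K)$ is computed by a real divisor of depth at most two.*

The proof is given in Appendix B.

### 4.3. Determinantal Singularities

Let $p\ge2$ and $d=p^2$. Regard $w$ as a $p\times p$ matrix $W$, and let $\mathcal J_j$ be the ideal of its $j\times j$ minors. Choose integers $s_1=1,s_2,\dots,s_p$ such that

$$s_{j+1}>3d\gamma_j,\qquad\text{where }\gamma_j=s_1+\dots+s_j.$$

Let $N$ be a common multiple of the $\gamma_j$, and put

$$\mathcal J=\sum_{j=1}^p\mathcal J_j^{N/\gamma_j}.$$

**Theorem 6.** *Over $\mathbb R$ or $\mathbb C$, exactly one divisor computes $\operatorname{lct}(\mathcal J)$. It is real, and its depth is at least $\sqrt d$.*

The proof is given in Appendix C. It follows that the bounds in Corollaries 1 and 2 must grow with $d$, even if one asks for only one computing divisor.

## 5. Conclusions

Rational blow-ups reach the divisors computing log canonical thresholds and minimal log discrepancies in a number of steps that depends only on the dimension. Ordinary blow-ups have no such bound. This gives a general explanation of the saving observed in [4].

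Three questions remain. The optimal order of growth lies between $\sqrt d$ and $d^2$, and Ishii's value $d-1$ is not decided here. Our proof does not cover positive characteristic. Finally, when the real threshold exceeds the complex one, we do not know whether a dimension bound holds without added variables.

Our theorems show that short sequences exist. Finding them efficiently from the equations of a model is a further problem.

## Appendix A

We prove Theorem 4. Put $v=\operatorname{ord}_E$ and $a=a(E,\mathfrak a)$. Replace each $\mathfrak a_j$ by $\mathfrak a_j+\mathfrak m^L$ with $L\ge v(\mathfrak a_j)$. This preserves log canonicity and the value $a$, and it puts us in the setting of Theorem 3.

Apply Theorem 1, with coordinates that are also general for Lemma 2. There are at most $d-1$ blocks. It suffices to show that a block with $b+1$ steps satisfies $b<d+a$, since then $b+1\le d+\lceil a\rceil$. Fix a block of level $k$, and assume that $b\ge d$.

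**Log discrepancies.** Let $\xi_i$ be the restriction of $\xi_{c_i,s_i}$ to $\mathbb K(x_1,\dots,x_k,t)$. Since $v(t)>0$ and $s_i>0$, we have $v(c_i)>0$. So $\xi_i$ is centred at the origin. By Theorem 1, $\xi_b=\xi_E$. We claim that $\xi_i$ is divisorial and that

$$A(\xi_i)=A\big(v|_{\mathbb K(x_1,\dots,x_k)}\big)+s_i.\tag{A1}$$

The elements algebraic over $\mathbb K(x_1,\dots,x_k)$ are dense in $F_i$. For this computation we may therefore assume that $c_i$ is algebraic. On $\mathbb K(x_1,\dots,x_k,c_i)$, the valuation $v$ is divisorial; let $u$ be a uniformizer. Then $\xi_{c_i,s_i}$ is monomial in $(u,t-c_i)$, with weights $(v(u),s_i)$. In particular, it is divisorial.

For a top-degree form $\omega$ and a valuation $e\operatorname{ord}_F$, the number $e(1+\operatorname{ord}_F\omega)$ is unchanged by finite field extension in characteristic zero. Computing it for $dx_1\wedge\dots\wedge dx_k\wedge d(t-c_i)$ gives (A1).

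**Counting roots.** Apply Theorem 3 to $\Xi=\{\xi_0,\dots,\xi_b\}$, obtaining $f$, $g$, $r$ and $h$. Regard $f$ and $g$ as polynomials in $t$ over $F_0$. Extend $v$ to an algebraic closure $\overline F$ of $F_b$, and define discs

$$D_0=\{\rho\in\overline F:v(\rho)>0\},\qquad D_i=\{\rho\in\overline F:v(\rho-c_i)>s_{i-1}\}\quad(1\le i\le b).$$

Since $v(c_i-c_{i-1})=s_{i-1}$, these discs are nested. The reduction of $f$ is $f(0,\dots,0,t)$. Hence $D_0$ contains at most $r\binom dk\le r2^{d-1}$ roots of $f$, counted with multiplicity.

For $i\ge1$, the disc $D_i$ contains no point $c$ of $F_{i-1}$, since such a point would satisfy $v(t-c)>s_{i-1}$. Therefore some conjugate of $c_i$ over $F_{i-1}$ lies outside $D_i$. Otherwise the mean of the conjugates would lie in $D_i\cap F_{i-1}$, because the residue characteristic is zero.

Thus $D_i$ has a conjugate disc disjoint from it. Both discs lie in $D_{i-1}$, which is stable under conjugation over $F_{i-1}$. They contain equally many roots of $f$. By induction,

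$$\#\{\text{roots of }f\text{ in }D_i\}\le r\,2^{d-1-i}.\tag{A2}$$

**Conclusion.** The valuation $\xi_{i-1}$ is also the restriction of $\xi_{c_i,s_{i-1}}$. For $\rho\in\overline F$,

$$\xi_{c_i,s}(t-\rho)=\min\{s,\,v(c_i-\rho)\}.$$

As $s$ increases from $s_{i-1}$ to $s_i$, this number does not decrease. It is constant unless $\rho\in D_i$, and then it increases by at most $s_i-s_{i-1}$. Factoring $f$ and $g$, and using (A1) and (A2), we obtain

$$h(\xi_i)-h(\xi_{i-1})\ge(s_i-s_{i-1})\big(1-2^{d-1-i}\big).$$

The $s_i$ are strictly increasing integers. Summing over $d\le i\le b$ gives

$$a+2\varepsilon\ \ge\ h(\xi_b)-h(\xi_{d-1})\ \ge\ \sum_{i=d}^b\big(1-2^{d-1-i}\big)=b-d+2^{d-1-b}.$$

Letting $\varepsilon\to0$ gives $b<d+a$. □

## Appendix B

We prove Theorem 5. The formula for $\lambda(\widetilde K)$ follows from additivity in separate variables [4, Lemma 2].

Let $v$ be a real divisor computing $\lambda(K)$. Put $T=Lv(K)$ and

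$$\tilde v\Big(\sum_If_I(w)z^I\Big)=\min_I\{v(f_I)+T|I|\}.$$

This is a real divisor with $A(\tilde v)=A(v)+(d+2)T$ and $\tilde v(\widetilde K)=2T$. So it computes $\lambda(\widetilde K)$.

Let $R$ be the local ring at the centre of $v$, with residue field $\kappa$ and regular parameters $w_1,\dots,w_m$, where $m\le d$. The residue field $\kappa_v$ of $v$ has transcendence degree $m-1$ over $\kappa$. It is therefore generated by $d$ nonzero elements. Put lifts of these elements and a uniformizer over a common denominator. We obtain $g_0,\dots,g_{d+1}$ in the maximal ideal of $R$ such that

$$v(g_0)=\dots=v(g_d)=T_0-1,\qquad v(g_{d+1})=T_0,$$

and such that the residues of $g_1/g_0,\dots,g_d/g_0$ generate $\kappa_v$. Take $L$ so large that $T>2T_0$.

**First blow-up.** Take the matched blow-up in the parameters $w_1,\dots,w_m$ and $y_i=z_i+g_i$. The initial form of $y_i$ is that of $g_i$. By Lemma 1, the new ring $R'$ has residue field $\kappa_v$, and its exceptional parameter $u$ has $\tilde v(u)=1$. Its dimension is $d+3$.

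**Second blow-up.** Let $O$ be the completed valuation ring of $v$, with uniformizer $\pi$. In $B=O[[z/\pi^{T_0}]]$, each $y_i/g_i$ is a unit. Hence there is a local homomorphism $\widehat{R'}\to B$ compatible with $\tilde v$.

Setting $z=0$ gives a map $\widehat{R'}\to O$. It is surjective, since it induces an isomorphism of residue fields and sends $u$ to a uniformizer. Its kernel is therefore generated by $\zeta=(\zeta_0,\dots,\zeta_{d+1})$, where $(u,\zeta)$ is a regular system of parameters.

In $B$, write $\zeta=Mz+O\big((z/\pi^{T_0})^2\big)$. Each $z_i$ lies in the ideal $(\zeta)$, so $M$ is invertible and $M^{-1}$ has entries in $O$. Use the Smith normal form and change $\zeta$ by an invertible matrix over $\widehat{R'}$. We may then assume that

$$M=\operatorname{diag}(\pi^{-e_i})\,Q,\qquad e_i\ge0,\quad Q\in GL_{d+2}(O).$$

The nonlinear terms have value at least $2(T-T_0)>T$. So the initial form of $\zeta_i$ is that of $\pi^{-e_i}(Qz)_i$. The initial forms of $u,\zeta_0,\dots,\zeta_{d+1}$ are therefore algebraically independent over $\kappa_v$. By Lemma 1, the matched blow-up in $(u,\zeta)$ reaches $\tilde v$. □

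## Appendix C

We prove Theorem 6.

**The computing divisor.** Blowing up the rank loci successively gives a simultaneous log resolution of the $\mathcal J_j$ [19]. Its boundary divisors $E_0,\dots,E_{p-1}$ satisfy

$$A(E_i)=(p-i)^2,\qquad \operatorname{ord}_{E_i}\mathcal J_j=\max\{j-i,0\}.$$

Their common intersection is a product of two flag varieties. Every divisorial valuation $v'$ therefore satisfies

$$A(v')\ \ge\ \sum_i(p-i)^2v'(E_i)=2\sum_{j<p}v'(\mathcal J_j)+v'(\mathcal J_p)\ \ge\ \Big(2\sum_{j<p}\gamma_j+\gamma_p\Big)\frac{v'(\mathcal J)}N .$$

The first inequality is an equality exactly when $v'$ is monomial in the $E_i$. The second is an equality exactly when $(v'(\mathcal J_j))_j$ is proportional to $(\gamma_j)_j$.

Thus exactly one divisor $v$ computes the threshold. It is real and invariant under $GL_p\times GL_p$. Over its valuation ring $O$, we can write

$$W=P\operatorname{diag}(t_1,\dots,t_p)\,Q,\qquad P,Q\in GL_p(O),\quad v(t_j)=s_j.$$

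**Values of parameters.** Let $R$ occur in a sequence of steps along $v$. Let $J\in R$ be its Jacobian over $R_0$, and put $\theta=v(J)$. We claim that

$$3\theta<s_j\quad\Longrightarrow\quad v(y)\le s_j\ \text{ for every regular parameter }y\text{ of }R.\tag{A3}$$

Let $\ell$ and $H$ be the differential and the Hessian of $y$ with respect to $W$. The derivations $J\,\partial/\partial w_{il}$ preserve $R$. Hence the entries of $H$ lie in $J^{-3}R$ and have value at least $-3\theta$. Also, $dy$ is part of a basis of the free module $\Omega_R$, which contains all $dw_{il}$. So some coefficient of $\ell$ has value at most zero.

The vector fields $W\mapsto XW$ and $W\mapsto WY$ do not decrease values, because $v$ is invariant. Applying them to $y$ in succession gives

$$v\big(\ell(XWY)+H(XW,WY)\big)\ge v(y).$$

This holds for constant matrices $X,Y$, and by bilinearity for all matrices over $O$.

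Let $e_{il}$ be the matrix units. The matrices $Z_{il}=Pe_{il}Q$ form a basis over $O$, so $v(\ell(Z_{il}))\le0$ for some $i,l$. Take $X=Pe_{ij}P^{-1}$ and $Y=Q^{-1}e_{jl}Q$. Then

$$v\big(t_j\,\ell(Z_{il})+t_j^2H(Z_{ij},Z_{jl})\big)\ge v(y).$$

The first term has value at most $s_j$. The second has value at least $2s_j-3\theta>s_j$. This proves (A3).

**Counting steps.** The Jacobian of a step has order $\sum\alpha_i-1$ along its exceptional divisor, while $y_i$ has order $\alpha_i$. So a step increases $\theta$ by at most $\sum v(y_i)$. By (A3) and induction, $\theta\le d\gamma_j$ after $j\le p-1$ steps.

At the valuation ring itself,

$$\theta=A(v)-1\ge s_p-1>d\gamma_{p-1}.$$

Therefore at least $p$ steps are needed. □
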